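# Second-Order Limits of Approximating the Median Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The Median Treatment Effect (MTE) of $n$ individuals with potential outcome vectors $\mathbf a,\mathbf b$ is $\mathrm{median}(\mathbf a-\mathbf b)$. An experiment cannot determine it, but can return a value whose quantile is within a stated *width* of $1/2$. For $k$-ary outcomes and error probability $\delta$, Addanki and Bhandari showed that the best width is a function $\epsilon^*$ of the marginals, up to an additive $O(k\delta+k\sqrt{\log(k/\delta)/n})$. We determine the next term, including its constant, for arbitrary real outcomes. We define an explicit *penalized width* and show that it equals the optimum over all adaptive algorithms up to $o(\sqrt{\log(1/\delta)/n})$, uniformly over all marginals, whenever $\delta\le n^{-1/2}$ and $\log(1/\delta)=o(n)$. One two-stage algorithm attains it on every instance. For $k$-ary outcomes we also find the asymptotically exact number of individuals needed in the worst case. It is an explicit constant times $k^2\log(1/\delta)$, and the constant tends to $8/\pi^2$ as the required guarantee is weakened.

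## 1 Introduction

An average treatment effect says little about the typical individual, so it is natural to ask for the median of the individual effects $a_i-b_i$. An experiment reveals only one of $a_i$ and $b_i$, and this median is therefore not identified. Addanki and Bhandari [2024] proposed approximating it in rank: an algorithm outputs an estimate $m$ and a width $\epsilon$, and claims that $m$ lies between the $1/2-\epsilon$ and $1/2+\epsilon$ quantiles of $\mathbf a-\mathbf b$.

Their main result is an instance-optimality theorem for outcomes in $\{0,\dots,k-1\}$, in terms of the *minimum median width* $\epsilon^*$ of the two marginals. Their argument shows that an algorithm with error probability $\delta$ has expected width at least $(\epsilon^*-\beta)(1-2k\delta-2ke^{-2\beta^2n})$ on an i.i.d. population, for $0<\beta\le\epsilon^*$. Their algorithm has width $\epsilon^*+O(k\sqrt{\log(k/\delta)/n})$. They also prove that the largest value of $\epsilon^*$ is $\frac12-\frac1{2k-1}$, and they leave continuous outcomes open.

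The quantity $\epsilon^*$ is built from the bounds of Makarov [1981] and Rüschendorf [1982], which Fan and Park [2010] and Zhang and Richardson [2024] apply to treatment effects. That literature already removes $k$ from the upper bound. Ruiz and Madrid Padilla [2022] estimate the Makarov bounds for real outcomes within about $2\sqrt{\log(1/\delta)/n}$ in a balanced experiment. Building on Caughey et al. [2023] and Chen and Li [2024], Du and Li [2026] give finite-population confidence bands that asymptotically reach the Makarov bounds, and they study the local power of their tests. To our knowledge, these works do not determine how much of the excess over $\epsilon^*$ is unavoidable on a given instance. We answer the following questions.

> 1. **What does confidence cost on a given instance?** We give a formula for the excess width and prove that no adaptive algorithm does better, even one tailored to the instance.
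> 2. **Can one algorithm pay only this cost everywhere?** Yes, for all real-valued outcomes, with one round of adaptivity.
> 3. **How many individuals does the worst case require?** For $k$-ary outcomes we find the answer up to a factor $1+o(1)$.

### 1.1 Technical Overview

Write $\lambda=\log(1/\delta)/n$. We illustrate the ideas with binary outcomes whose means are $0.7$ under treatment and $0.3$ under control.

#### 1.1.1 What Does Confidence Cost?

Since $a_i-b_i\le\mathbf 1\{a_i-b_i\ge1\}$, at least $40\%$ of the effects equal $1$. So $m=1$ has width $0.1$, which is $\epsilon^*$. We call such a pointwise inequality a *certificate*.

If a fraction $w$ is treated, the formula of Neyman [1923] says that the difference in means has variance about
$$\frac1n\Big(\frac{0.21}{w}+\frac{0.21}{1-w}-\mathrm{Var}(a-b)\Big).$$
The last term is not identified. However, the algorithm risks an error only on populations where the certificate is nearly tight. There $a-b$ is nearly an indicator, with variance $0.4\cdot0.6$. Taking $w=1/2$ suggests the width $0.1+\sqrt{1.2\lambda}$. Our theorems show that this calculation, optimized over certificates, is right for all marginals.

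#### 1.1.2 Attaining the Cost

A small pilot experiment selects $m$, $w$ and two certificates. Each certificate becomes a product of bets on the remaining individuals. The expectation of the product is bounded in terms of the number of effects on one side of $m$, so a large product proves that this number is large.

Learning dual variables on a separate sample is an idea of Ji, Lei and Spector [2023], and choosing the allocation from a pilot follows Hahn, Hirano and Karlan [2011]. For confidence bounds by betting, see Waudby-Smith and Ramdas [2024].

#### 1.1.3 Optimality

The first-order conditions for the best bet produce a hard population. Under a slightly unlucky assignment, this population shows exactly the given marginals. The bad luck has probability larger than $\delta$, so a correct algorithm must allow for it. The argument adapts the duality between log-optimal bets and information projections [Grünwald, de Heide and Koolen, 2024] and the change of measure of Lai and Robbins [1985].

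### 1.2 Our Contributions

Let $\epsilon^*_\lambda$ be the penalized width of the marginals (Definition 2.3), and let
$$\zeta=\max\big\{(\log(1/\delta))^{1/3}n^{-1/2},\ \lambda^{3/5}\big\}.$$
The first two results hold for all $n$, all $\delta<1/2$ and all marginals on $\mathbb R$, with absolute constants.

**Theorem 1.1 (Lower Bound on Width (Informal)).** *On an i.i.d. population, every algorithm with error $\delta$ has expected width at least $\epsilon^*_\lambda-2\delta\epsilon^*-O(\zeta)$.*

**Theorem 1.2 (Matching Algorithm (Informal)).** *One algorithm has error $\delta$ and expected width at most $\epsilon^*_\lambda+O(\zeta)$ on every instance.*

If $\delta\le n^{-1/2}$ and $\log(1/\delta)=o(n)$, then $\delta+\zeta=o(\sqrt\lambda)$. For fixed finitely supported marginals with $\epsilon^*>0$, the optimal expected width is then
$$\epsilon^*+(\sigma^*+o(1))\sqrt{2\log(1/\delta)/n},$$
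with $\sigma^*$ given by Proposition 2.7.

The last result concerns the worst case. For $\gamma\in(0,1)$, let
$$\Phi(\gamma)=\max_{0\le\theta<\pi/2}\big(\theta^2-\gamma\,\theta\tan\theta\big)>0 .$$

**Theorem 1.3 (Exact Sample Complexity (Informal)).** *For $k$-ary outcomes, guaranteeing width $\frac12-\frac{\gamma}{2k-1}$ takes exactly $(2+o(1))\,k^2\log(1/\delta)/\Phi(\gamma)$ individuals, as $k\to\infty$ and $\delta\to0$.*

Here $2/\Phi(\gamma)\to8/\pi^2$ as $\gamma\to0$. The guarantee of Addanki and Bhandari needs order $k^4\log(k/\delta)$ individuals, and uniform estimation of the Makarov bounds needs order $k^2\log(1/\delta)$. What is new in Theorem 1.3 is the lower bound and the exact constant.

## 2 Preliminaries and Problem Formulation

Outcomes lie in a Borel set $\mathcal Y\subseteq\mathbb R$, such as $\{0,\dots,k-1\}$ or $\mathbb R$. Throughout, $0<\delta<1/2$, $L=\log(1/\delta)$ and $\lambda=L/n$. We write $x_+=\max\{x,0\}$, and $\rho f=\int f\,d\rho$ for a measure $\rho$. The marginals $\eta_a,\eta_b$ are distributions on $\mathcal Y$.

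**Definition 2.1 (Sides and Correctness).** The two *sides* of $r\in\mathbb R$ are
$$S_r^{\le}=\{(x,y):x-y\le r\},\qquad S_r^{\ge}=\{(x,y):x-y\ge r\}.$$
Let $q(S)$ be the fraction of individuals with $(a_i,b_i)\in S$. An output $(m,\epsilon)\in\mathbb R\times[0,1/2]$ is *correct* if $q(S)\ge1/2-\epsilon$ for both sides $S$ of $m$.

This restates the quantile approximation of Addanki and Bhandari. Negating $x,y,r$ exchanges the sides, so we argue for $S_r^\le$ whenever the side matters.

**Definition 2.2 (Certificate).** A *certificate* for $S=S_r^\le$ is a pair $f,h:\mathbb R\to[0,1]$, with $f$ nonincreasing and $h$ nondecreasing, such that
$$f(x)+h(y)-1\le\mathbf 1_S(x,y)\quad\text{for all }x,y. \tag{1}$$
For $S_r^\ge$ the monotonicities are reversed. For $w\in(0,1)$, put
$$\mu=\eta_af+\eta_bh-1,\qquad V_w=\frac{\mathrm{Var}_{\eta_a}f}{w}+\frac{\mathrm{Var}_{\eta_b}h}{1-w}-\mu(1-\mu).$$

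**Definition 2.3 (Penalized Variability and Width).** With the supremum over certificates for $S$, define
$$\nu_\lambda(S,w)=\sup_{f,h}\Big\{\mu-\sqrt{2\lambda (V_w)_+}\Big\},$$
$$\epsilon_\lambda(w)=\inf_{r\in\mathbb R}\ \max_{S\in\{S_r^\le,S_r^\ge\}}\Big(\frac12-\nu_\lambda(S,w)\Big)_+,\qquad \epsilon^*_\lambda=\inf_{0<w<1}\epsilon_\lambda(w).$$
At $\lambda=0$ nothing depends on $w$, and we write $\nu_0(S)$ and $\epsilon^*$.

The next proposition is Makarov's bound, with its short proof. It shows that $\epsilon^*$ is the minimum median width of Addanki and Bhandari. They restrict $r$ to the integers from $-(k-1)$ to $k-1$, which loses nothing for $k$-ary outcomes.

**Proposition 2.4.** *$\nu_0(S)$ is the infimum of $\pi(S)$ over all couplings $\pi$ of $\eta_a$ and $\eta_b$.*

*Proof.* Integrating (1) gives $\nu_0(S)\le\pi(S)$, and the certificate $f\equiv1,h\equiv0$ gives $\nu_0(S)\ge0$. For the converse we may assume $\nu_0(S)<1$. Take $d\in(\nu_0(S),1)$.

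The certificate $f=\mathbf 1\{x\le z+r\}$, $h=\mathbf 1\{y\ge z\}$ shows that $\eta_a(-\infty,z+r]<d+\eta_b(-\infty,z)$ for every $z$. Let $U$ be uniform on $(0,1)$. Let $b$ be the $U$-quantile of $\eta_b$, and let $a$ be the $((U+d)\bmod1)$-quantile of $\eta_a$. If $U+d<1$, then $\eta_a(-\infty,b+r]<d+U$, so $a>b+r$. This coupling has $\pi(S)\le d$. ∎

**Proposition 2.5.** *Let $0<\alpha\le1/4$.*

*(a) $\epsilon^*\le\epsilon^*_\lambda\le\epsilon^*+\sqrt{2\lambda}$.*

*(b) Every certificate has $V_w\ge\mu-\nu_0(S)$. If $w\in[\alpha,1-\alpha]$, then $V_w\le1/\alpha$.*

*(c) $\inf_{w\in[\alpha,1-\alpha]}\epsilon_\lambda(w)\le\epsilon^*_\lambda+4\sqrt{\alpha\lambda}$.*

*Proof.* (a) The first inequality is immediate. Certificates with $\mu\ge0$ suffice to compute $\nu_0$, and they have $V_{1/2}\le1$.

(b) Under any coupling $\pi$, put $Y=f(a)+h(b)-1$. By Cauchy–Schwarz, the first two terms of $V_w$ sum to at least $\mathrm{Var}\,Y$. Hence $V_w\ge\mathbb E[Y^2-Y]$. We have $Y^2-Y\ge Y-\mathbf 1_S$, because $(Y-1)^2\ge0$ on $S$ and $Y\le0$ off $S$. So $V_w\ge\mu-\pi(S)$, and Proposition 2.4 applies. For the upper bound, $V_w\le\frac1{2\alpha}+2\le\frac1\alpha$.

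(c) Given $w$, let $w'=\alpha+(1-2\alpha)w$. Then $w'\ge(1-2\alpha)w$ and $1-w'\ge(1-2\alpha)(1-w)$. Since $\mu(1-\mu)\le1/4$, we get $(1-2\alpha)V_{w'}\le V_w+\alpha/2$. With (b), this gives
$$\sqrt{(V_{w'})_+}\le\sqrt{(V_w)_+}+\sqrt{\alpha/2}+2\sqrt\alpha .$$
Multiply by $\sqrt{2\lambda}$. ∎

**Remark 2.6.** Let $X,Y\subset\mathbb R$ be finite. Suppose $f:X\to[0,1]$ and $h:Y\to[0,1]$ have the required monotonicity and satisfy (1) on $X\times Y$. They extend to a certificate for $S_r^\le$ by
$$f(x)=\max\{f(x'):x'\in X,\ x'\ge x\},\qquad h(y)=\max\{h(y'):y'\in Y,\ y'\le y\},$$
where $\max\emptyset=0$. So the restrictions of certificates to $X,Y$ form a polytope, and only finitely many polytopes arise as $r$ varies.

**Proposition 2.7 (The Second-Order Constant).** *Fix finitely supported marginals with $\epsilon^*>0$. As $\lambda\to0$,*
$$\epsilon^*_\lambda=\epsilon^*+(\sigma^*+o(1))\sqrt{2\lambda},\qquad (\sigma^*)^2=\inf_{0<w<1}\ \min_r\ \max_S\ \min_{f,h}V_w .$$
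*Here $r$ ranges over the values attaining $\epsilon^*$, $S$ over the sides of $r$ with $\nu_0(S)=1/2-\epsilon^*$, and $(f,h)$ over the certificates for $S$ with $\mu=\nu_0(S)$.*

*Proof.* Fix $\alpha\le1/4$ and let $w\in[\alpha,1-\alpha]$. The penalty is at most $\sqrt{2\lambda/\alpha}$. So on each polytope of Remark 2.6, the maximizers defining $\nu_\lambda$ approach the face $\{\mu=\nu_0(S)\}$. On this face $V_w\ge0$, by Proposition 2.5(b). Uniform continuity of $V_w$ gives
$$\nu_\lambda(S,w)=\nu_0(S)-\sqrt{2\lambda}\Big(\min_{\mu=\nu_0(S)}\sqrt{V_w}+o(1)\Big),$$
uniformly in $w$. There are finitely many polytopes, so for small $\lambda$ only the stated $r$ and $S$ affect $\epsilon_\lambda(w)$. Apply Proposition 2.5(c) and let $\alpha\to0$. ∎

For binary means $0.7$ and $0.3$, the only relevant side is $S_1^\ge$. Its optimal coupling charges $(1,0)$, $(1,1)$ and $(0,0)$. Tightness of (1) at these points forces $f(x)=x$ and $h(y)=1-y$, so $(\sigma^*)^2=0.6$.

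For the extremal binary instance of Addanki and Bhandari, the means are $2/3$ and $1/3$. The certificate $f=1-x/2$, $h=(1+y)/2$ for $S_0^\le$ has $\mu=1/3$ and $V_{1/2}=0$, so $\sigma^*=0$.

### 2.1 Formalizing the Algorithm

**Definition 2.8 (Algorithm and Error).** An *algorithm* runs for $n$ steps. At each step it uses a random seed and the earlier responses to choose a new individual $i$, and it observes either $a_i$ or $b_i$, as it chooses. It then outputs $(m,\epsilon)$. All choices are measurable. It has *error $\delta$* if, for every fixed $(\mathbf a,\mathbf b)\in\mathcal Y^n\times\mathcal Y^n$, its output is correct with probability at least $1-\delta$.

For finite $\mathcal Y$ these are the randomized feasible decision trees of Addanki and Bhandari. We use their indistinguishability observation in the following form. On an input drawn from $\eta^{\otimes n}$, each response has law $\eta_a$ or $\eta_b$ given the past, according to the arm chosen. So any procedure that answers queries with these conditional laws produces the same distribution of assignments and outputs.

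### 2.2 From Certificates to Bets

From now on, set
$$\alpha=\max\{L^{-1/3},\lambda^{1/5}\},\qquad \zeta=\sqrt{\alpha\lambda},\qquad \tau=\zeta/\alpha .$$
This is the $\zeta$ of Section 1.2. Let $\alpha_0$ be a sufficiently small absolute constant. When $\alpha\le\alpha_0$,
$$\tau\le\alpha^2,\qquad \lambda/\tau=\zeta,\qquad L\ge\alpha^{-3},\qquad (\alpha n)^{-1/2}\le\zeta. \tag{2}$$
Except in Section 3.1, $O(\cdot)$ hides only absolute constants.

**Definition 2.9 (Bet).** Let $\alpha\le\alpha_0$ and $w\in[\alpha,1-\alpha]$. A *bet* for $(S,w)$ consists of a certificate $(f,h)$ for $S$, a center $c\in[0,1]$ and a stake $t\in(0,\tau]$. Put $F=f-c$, $H=h-1+c$, $s=\log(1+t)$, and
$$u=\frac ws\log\Big(1+\frac{tF}{w}\Big),\qquad v=\frac{1-w}s\log\Big(1+\frac{tH}{1-w}\Big),\qquad B=\eta_au+\eta_bv .$$

Note that $F(x)+H(y)\le\mathbf 1_S(x,y)$. By (2), $|tF/w|$ and $|tH/(1-w)|$ are at most $\alpha$. Thus $u$ and $v$ are monotone and bounded by $2$ in absolute value.

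**Lemma 2.10.** *Let $\alpha\le\alpha_0$ and $w\in[\alpha,1-\alpha]$.*

*(i) Every bet satisfies $B-(1-5\alpha)\lambda/s\le\nu_\lambda(S,w)+O(\zeta)$.*

*(ii) Some bet with $t\ge\zeta$ satisfies $B-\lambda/s\ge\nu_\lambda(S,w)-O(\zeta)$.*

*Proof.* Abbreviate $V=V_w$, $\nu_\lambda=\nu_\lambda(S,w)$ and $\nu_0=\nu_0(S)$. Let $M=\eta_a(F^2)/w+\eta_b(H^2)/(1-w)$. Since $\eta_aF+\eta_bH=\mu$, Cauchy–Schwarz gives $M-\mu\ge V$. Equality holds when $\eta_aF=w\mu$, that is, for the center
$$c_0=(1-w)\eta_af+w(1-\eta_bh)\in[0,1].$$
We have $\log(1+x)=x-\frac{x^2}2(1+O(\alpha))$ for $|x|\le\alpha$, and $t/s=1+t/2+O(t^2)$. As $t^2\le\alpha t\le\zeta$, it follows that
$$B=\mu-\frac t2(1+O(\alpha))(M-\mu)+O(\zeta). \tag{3}$$

(i) Suppose $V\ge0$. Since $s\le t$, the left side is at most
$$\mu-(1-O(\alpha))\Big(\frac{tV}2+\frac\lambda t\Big)+O(\zeta)\le\mu-(1-O(\alpha))\sqrt{2\lambda V}+O(\zeta).$$
This suffices, because $V\le1/\alpha$ gives $\alpha\sqrt{\lambda V}\le\zeta$.

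Suppose $V<0$. Then $\mu\le\nu_\lambda$. Proposition 2.5(b) gives $|V|\le\nu_0-\mu$ and $\nu_0\le\nu_\lambda+\sqrt2\,\tau$. By (3),
$$B\le(1-t)\mu+t\nu_0+O(\zeta)\le\nu_\lambda+\sqrt2\,\tau^2+O(\zeta)=\nu_\lambda+O(\zeta).$$

(ii) Take a certificate within $\zeta$ of the supremum defining $\nu_\lambda$. Use the center $c_0$ and the stake $t=\sqrt{2\lambda/(V_++2\alpha)}$, which lies in $[\zeta,\tau]$. Then
$$\frac{tV_+}2+\frac\lambda t\le\sqrt{2\lambda(V_++2\alpha)}\le\sqrt{2\lambda V_+}+2\zeta .$$
Also $\alpha tV_+\le\sqrt2\,\zeta$ and $\lambda/s\le\lambda/t+\lambda\le\lambda/t+\zeta$. Substitute these into (3). ∎

## 3 Penalized Variability & Minimum Width

Fix an algorithm with error $\delta$ and a joint distribution $\eta$ with marginals $\eta_a,\eta_b$. In this section, $\Pr$ and $\mathbb E$ refer to an input drawn from $\eta^{\otimes n}$. The first lemma replaces a union bound over all estimates by a union bound over two sides.

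**Lemma 3.1.** *Let $E$ be an event. Suppose that every $r\in\mathbb R$ satisfies $\Pr[E,\,m\le r]\le p$ or $\Pr[E,\,m\ge r]\le p$. Then $\Pr[E]\le2p$.*

*Proof.* Let $I$ be the union of the half-lines $(-\infty,r]$ over all $r$ of the first kind. If $I$ is nonempty, it is a countable increasing union of such half-lines. So $\Pr[E,\,m\in I]\le p$. The same holds for the union of the half-lines $[r,\infty)$ over all $r$ of the second kind. The two unions cover $\mathbb R$. ∎

**Lemma 3.2 (First Order).** *For every $\beta>0$, $\Pr[\epsilon<\epsilon^*-\beta]\le2\delta+2e^{-2n\beta^2}$.*

*Proof.* We may assume $\epsilon^*>0$. Then each $r$ has a side with $\nu_0(S)\le1/2-\epsilon^*$, say $S=S_r^\le$. For $0<\xi<\beta$, Proposition 2.4 gives a coupling $\pi$ with $\pi(S)\le1/2-\epsilon^*+\xi$. Replacing $\eta$ by $\pi$ does not change the law of the output.

If $m\le r$ and $\epsilon<\epsilon^*-\beta$, then either the output is incorrect or $q(S)>1/2-\epsilon^*+\beta$. By Hoeffding's inequality, this has probability at most $\delta+e^{-2n(\beta-\xi)^2}$ under $\pi^{\otimes n}$. Let $\xi\to0$ and apply Lemma 3.1. ∎

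To reach the second order, we let the treated and control groups come from slightly different populations. For a given $w$, a *split* is a pair $(\pi_1,\pi_0)$ of distributions on $\mathcal Y^2$ such that $\pi_1$ has first marginal $\eta_a$ and $\pi_0$ has second marginal $\eta_b$. Its *population* and *cost* are
$$\pi=w\pi_1+(1-w)\pi_0,\qquad J=w\,\mathrm{KL}(\pi_1\|\pi)+(1-w)\,\mathrm{KL}(\pi_0\|\pi).$$

**Lemma 3.3 (Hard Populations).** *Let $\alpha\le\alpha_0$ and $w\in[\alpha,1-\alpha]$, and let $S$ be a side. There is a split with $J\le\kappa:=(1-5\alpha)\lambda$ and $\pi(S)\le\nu_\lambda(S,w)+O(\zeta)$.*

*Proof.* Let $G(j)$ be the infimum of $\pi(S)$ over splits of cost at most $j$. Taking $\pi_1=\pi_0=\eta_a\otimes\eta_b$ shows that $G$ is finite on $[0,\infty)$. It is nonincreasing, and it is convex by joint convexity of KL.

Let $-\ell\le0$ be a subgradient of $G$ at $\kappa$. Define $s$ by $1/s=\ell+1/\log(1+\tau)$, and put $t=e^s-1\in(0,\tau]$. Every split satisfies
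$$G(\kappa)\le\pi(S)+\ell(J-\kappa)\le\pi(S)+\frac{J-\kappa}s+2\zeta, \tag{4}$$
where we used $J\ge0$ and $\kappa/\log(1+\tau)\le2\lambda/\tau=2\zeta$.

Among bets with stake $t$, choose $(f,h,c)$ maximizing $B$. A maximizer exists by Helly's selection theorem and dominated convergence. Define the measures
$$d\tilde\eta_a=\frac{d\eta_a}{1+tF/w},\qquad d\tilde\eta_b=\frac{d\eta_b}{1+tH/(1-w)} .$$
The derivative of $B$ in $c$ is $(t/s)(\tilde\eta_b(\mathbb R)-\tilde\eta_a(\mathbb R))$. It is nonnegative at $c=0$, where $F\ge0\ge H$. It is nonpositive at $c=1$, where $F\le0\le H$. It therefore vanishes at the maximizer, even if that is an endpoint. So $\tilde\eta_a$ and $\tilde\eta_b$ have equal mass.

Certificates form a convex set. Differentiating $B$ toward another certificate $(f',h')$ gives
$$\tilde\eta_af'+\tilde\eta_bh'\le\tilde\eta_af+\tilde\eta_bh .$$
Thus $(f,h)$ attains $\nu_0(S)$ for the normalized measures. By Proposition 2.4, for any $\xi>0$ there is a measure $\tilde\pi$ with marginals $\tilde\eta_a,\tilde\eta_b$ such that $\tilde\pi(\mathbf 1_S-F-H)\le\xi$. Here $F$ is a function of $x$ and $H$ of $y$. Set
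$$d\pi_1=\Big(1+\frac{tF}w\Big)d\tilde\pi,\qquad d\pi_0=\Big(1+\frac{tH}{1-w}\Big)d\tilde\pi .$$
These have the required marginals, so they form a split. Its population is $d\pi=(1+t(F+H))\,d\tilde\pi$, and its cost is
$$J=sB-\pi\big[\log(1+t(F+H))\big].$$
We have $0\le s\mathbf 1_S-\log(1+t(F+H))\le2t(\mathbf 1_S-F-H)$ and $\pi\le2\tilde\pi$. Hence $\pi(S)+J/s\le B+4t\xi/s$.

Letting $\xi\to0$ in (4) gives $G(\kappa)\le B-\kappa/s+2\zeta$. By Lemma 2.10(i), $G(\kappa)\le\nu_\lambda(S,w)+O(\zeta)$. Choose a split of cost at most $\kappa$ within $\zeta$ of this infimum. ∎

An adaptive algorithm treats a random fraction $W$ of the individuals. Fix a grid of at most $2\alpha^{-2}$ points in $[\alpha,1-\alpha]$, containing both endpoints and with gaps at most $\alpha^2$. Let $\bar W$ be the grid point nearest to $W$. Then
$$|W-\bar W|\le\alpha,\qquad W\le(1+2\alpha)\bar W,\qquad 1-W\le(1+2\alpha)(1-\bar W). \tag{5}$$

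**Lemma 3.4 (Second Order).** *There is an absolute constant $C$ such that, if $\alpha\le\alpha_0$, then $\Pr[\epsilon<\epsilon_\lambda(\bar W)-C\zeta]\le\alpha$.*

*Proof.* Fix a grid point $w$, and let $E=\{\bar W=w,\ \epsilon<\epsilon_\lambda(w)-C\zeta\}$. We may assume $\epsilon_\lambda(w)>0$, since otherwise $E$ is empty. Put $g=1/2-\epsilon_\lambda(w)$. Each $r$ has a side with $\nu_\lambda(S,w)\le g$, say $S=S_r^\le$. Take the split of Lemma 3.3.

Let $Z_j=1$ if step $j$ assigns treatment, and $Z_j=0$ otherwise. We generate the input during the run in two ways. Under $P$, the pair of the individual chosen at step $j$ is drawn from $\pi$. Under $Q$, it is drawn from $\pi_{Z_j}$. Under $P$ the algorithm runs on $\pi^{\otimes n}$, so it errs with probability at most $\delta$. Under $Q$ the responses have laws $\eta_a,\eta_b$, so $Q[E,\,m\le r]=\Pr[E,\,m\le r]$.

Put $p_z=d\pi_z/d\pi\le1/\alpha$ and $K_z=\mathrm{KL}(\pi_z\|\pi)$. Then $\Lambda=\log(dQ/dP)$ is the sum over $j$ of $\log p_{Z_j}$, evaluated at the $j$th pair.

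*The likelihood ratio.* Let $\vartheta=\alpha^{3/2}$. For $0\le x\le1/\alpha$,
$$x^{1+\vartheta}-1-(1+\vartheta)(x-1)\le\vartheta(1+\vartheta)\alpha^{-\vartheta}(x\log x-x+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. For small $\alpha$ we have $(1+\vartheta)\alpha^{-\vartheta}\le1+\alpha$. Integrating against $\pi$ gives $\pi_z(p_z^\vartheta)\le e^{\vartheta(1+\alpha)K_z}$. Conditioning step by step,
$$\mathbb E_Q\exp\Big(\vartheta\Lambda-\vartheta(1+\alpha)\sum_jK_{Z_j}\Big)\le1 .$$
On $E$, (5) gives $\sum_jK_{Z_j}\le(1+2\alpha)nJ$. By Markov's inequality, outside an event of $Q$-probability at most $e^{-\vartheta\alpha L}$, the event $E$ implies
$$\Lambda\le(1+\alpha)(1+2\alpha)(1-5\alpha)L+\alpha L\le(1-\alpha)L .$$

*The fraction in $S$.* By the Azuma–Hoeffding inequality, outside an event of $Q$-probability at most $e^{-2n\zeta^2}=e^{-2\alpha L}$,
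$$q(S)\le W\pi_1(S)+(1-W)\pi_0(S)+\zeta .$$
Pinsker's inequality gives $J\ge2w(1-w)(\pi_1(S)-\pi_0(S))^2$, so $|\pi_1(S)-\pi_0(S)|\le\tau$. On $E$, (5) now yields $q(S)\le\pi(S)+2\zeta\le g+C\zeta$ for a suitable absolute $C$. If also $m\le r$, the output is incorrect, because $1/2-\epsilon>g+C\zeta$.

*Changing measure.* We have $Q[\text{incorrect},\ \Lambda\le(1-\alpha)L]\le e^{(1-\alpha)L}\delta=e^{-\alpha L}$. Since $L\ge\alpha^{-3}$,
$$\Pr[E,\,m\le r]\le e^{-\vartheta\alpha L}+e^{-2\alpha L}+e^{-\alpha L}\le3e^{-1/\sqrt\alpha}.$$
Apply Lemma 3.1 and sum over the grid. The total is at most $12\alpha^{-2}e^{-1/\sqrt\alpha}$, which is at most $\alpha$ for $\alpha\le\alpha_0$. ∎

**Theorem 3.5 (Lower Bound on Width).** *For every $n$, every joint distribution $\eta$ on $\mathcal Y^2$ and every algorithm with error $\delta$,*
$$\mathbb E[\epsilon]\ \ge\ \epsilon^*_\lambda-2\delta\epsilon^*-O(\zeta).$$

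*Proof.* Write $\mathbb E[\epsilon]=\int_0^\infty\Pr[\epsilon\ge x]\,dx$. By Lemma 3.2, the integral over $[0,\epsilon^*]$ is at least $(1-2\delta)\epsilon^*-\sqrt{\pi/(2n)}$. Note that $n^{-1/2}=O(\zeta)$.

If $\alpha>\alpha_0$, we are done, since $\epsilon^*_\lambda-\epsilon^*\le\sqrt{2\lambda}=O(\zeta)$. Otherwise, by Lemma 3.4, the rest of the integral is at least $(1-\alpha)(\epsilon^*_\lambda-\epsilon^*-C\zeta)_+$. As $\alpha\sqrt{2\lambda}=O(\zeta)$, this is at least $\epsilon^*_\lambda-\epsilon^*-O(\zeta)$. ∎

### 3.1 Worst-Case Bounds for $k$-ary Outcomes

Let $\mathcal Y=\{0,\dots,k-1\}$. Define $N(k,\gamma,\delta)$ as the least $n$ for which some algorithm with error $\delta$ always outputs width at most $\frac12-\frac\gamma{2k-1}$.

The hard instances below are the two extremal couplings of Addanki and Bhandari, reweighted by a squared cosine. Squared cosines are the classical minimizers of Fisher information on an interval [Huber, 1974; Bickel, 1981].

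**Theorem 3.6 (Lower Bound on Sample Size).** *Fix $\gamma\in(0,1)$. As $k\to\infty$ and $\delta\to0$, at any relative rate,*
$$N(k,\gamma,\delta)\ge(2-o(1))\,k^2L/\Phi(\gamma).$$

*Proof.* Consider such an algorithm on $n$ individuals. We first show that $n/k\to\infty$. Draw the $b_i$ independently and uniformly from $\{0,\dots,k-2\}$, and let either $a_i=b_i$ for all $i$ or $a_i=b_i+1$ for all $i$. A correct output has $m=0$ in the first case and $m=1$ in the second. The two runs can be coupled to agree with probability at least $(1-\frac1{k-1})^n$, so this quantity is at most $2\delta$. Hence $n\ge(k-2)\log\frac1{2\delta}$.

Fix $\gamma'\in(0,\gamma)$. For $\theta\in(0,\pi/2)$, let
$$A=\int_0^1\cos^2(\theta x)\,dx=\frac12+\frac{\sin\theta\cos\theta}{2\theta}.$$
The ratio $\cos^2\theta/A$ is continuous, with limits $1$ and $0$ at the endpoints. Choose $\theta$ so that it equals $\gamma'$. Then
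$$\theta^2(1-A)/A=\theta^2-\gamma'\theta\tan\theta\le\Phi(\gamma'). \tag{6}$$
Constants below may depend on $\gamma$ and $\gamma'$.

Put $\omega=\theta/k$ and $\chi_j=\cos((j-k)\omega)$ for $0\le j\le2k$. Define distributions on $\mathcal Y$ by
$$P_0(j)\propto(1+\mathbf 1\{j>0\})\,\chi_{2j+1}^2,\qquad P_1(j)\propto(1+\mathbf 1\{j>0\})\,\chi_{2j}^2 .$$
Consider two i.i.d. populations.

- In population 0, draw $a\sim P_0$ and set $b=a$, except that $b$ is uniform on $\{0,k-1\}$ when $a=k-1$. Call an individual *exceptional* if $a-b\ne0$.
- In population 1, draw $a\sim P_1$ and set $b=(a-1)\bmod k$. Call an individual *exceptional* if $a-b\ne1$.

Since $\chi_j=\chi_{2k-j}$, in both populations $k-1-b$ has the same law as $a$. So, whichever arms it chooses, the algorithm can be simulated from $n$ independent samples of $P_0$ or $P_1$, by the same simulator in both cases.

By Riemann sums, an individual is exceptional with probability $(\gamma'+o(1))/(2k)$ in either population. An output $m>0$ in population 0, or $m\le0$ in population 1, is correct only if at least $\gamma n/(2k-1)$ individuals are exceptional. By the multiplicative Chernoff bound, for some $c_1>0$ and all large $k$,
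$$\max\big\{P_0^{\otimes n}[m>0],\ P_1^{\otimes n}[m\le0]\big\}\le\delta+e^{-c_1n/k}. \tag{7}$$

Let $Q\propto\sqrt{P_0P_1}$ and $x_j=2j/k-1$. The ratio $Q(j)/P_i(j)$ is proportional to
$$(\chi_{2j}/\chi_{2j+1})^{\pm1}=1\pm\omega\tan(\theta x_j)+O(k^{-2}).$$
Under $P_i$, the mean of $\tan(\theta x_j)$ tends to $0$ and its second moment tends to $(1-A)/A$. So the normalizing factor is $1+o(1/k)$, and $|\log(Q/P_i)|=O(1/k)$. Expanding $x\log x-x+1$ at $1$ and using (6),
$$\mathrm{KL}(Q\|P_i)=\frac{\omega^2}2\Big(\frac{1-A}A+o(1)\Big)\le\frac{\Phi(\gamma')+o(1)}{2k^2}=:K .$$

Run the simulator on $Q^{\otimes n}$. One of the two events in (7), say the one for $P_i$, has probability at least $1/2$. By Chebyshev's inequality, with probability at least $3/4$ the log-likelihood ratio against $P_i^{\otimes n}$ is at most $nK+O(\sqrt n/k)$. Changing measure gives
$$\delta+e^{-c_1n/k}\ge\tfrac14\exp\big(-nK-O(\sqrt n/k)\big).$$
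The exponent on the right is $o(n/k)$, and $n/k\to\infty$. So $e^{-c_1n/k}$ is eventually at most half the right side, and $L\le nK+O(\sqrt n/k)+\log8$.

Since $L\to\infty$, this forces $n/k^2\to\infty$, and then $n\ge(2-o(1))k^2L/\Phi(\gamma')$. Finally let $\gamma'\uparrow\gamma$. The function $\Phi$ is convex, hence continuous on $(0,1)$. ∎

## 4 Algorithms

Section 4.1 gives an algorithm that matches Theorem 3.5. Section 4.2 gives a simpler, non-adaptive algorithm that matches Theorem 3.6.

### 4.1 Approximating the Median on Every Instance

Assume for now that $\alpha\le\alpha_0$. A *plan* consists of $r\in\mathbb R$, $w\in[\alpha,1-\alpha]$, and a bet with stake at least $\zeta$ for each side $S$ of $r$. We index the quantities of Definition 2.9 by $S$. The *score* of the plan on a pair of measures $\rho=(\rho_a,\rho_b)$ is
$$\min_S\big(\rho_au_S+\rho_bv_S-\lambda/s_S\big).$$

**Algorithm 1: Two-Stage-Median**

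1. Independently put each individual in the pilot treatment group with probability $\alpha/2$, in the pilot control group with probability $\alpha/2$, and otherwise in the main group.
2. Let $\rho_a$ and $\rho_b$ put mass $2/(\alpha n)$ on each pilot treatment response and each pilot control response, respectively. Choose a plan whose score on $\rho$ is within $\zeta$ of the supremum.
3. Treat each individual of the main group independently with probability $w$, and assign the rest to control.
4. Let $L'=\log(4/\delta)$. For each side $S$ of $r$, with sums over the main group, compute
$$U_S=\sum_{i\text{ treated}}\frac{u_S(a_i)}w+\sum_{i\text{ control}}\frac{v_S(b_i)}{1-w},\qquad \hat q_S=\frac{U_S-L'/s_S-\sqrt{2\alpha nL'}}{(1-\alpha)n}.$$
5. Return $m=r$ and $\epsilon=1/2-\min_S\hat q_S$, clipped to $[0,1/2]$.

By Remark 2.6, Step 2 is a finite-dimensional problem that depends only on the order pattern of the pilot responses and their differences. So the plan can be chosen measurably. There are $O(n^2)$ relevant values of $r$. For fixed $r$, $w$ and stakes, the step maximizes a concave function over a polytope.

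**Theorem 4.1 (Matching Algorithm).** *For every $n$ and $\delta$ there is an algorithm for real outcomes with error $\delta$ such that*
$$\mathbb E[\epsilon]\le\epsilon^*_\lambda+O(\zeta)$$
*in both of the following settings:*

*(a) the input is any fixed $(\mathbf a,\mathbf b)$, and $\eta_a,\eta_b$ are its empirical marginals;*

*(b) the input is drawn from any $\eta^{\otimes n}$, and $\eta_a,\eta_b$ are the marginals of $\eta$.*

*Proof.* If $L<\alpha_0^{-3}$, decrease $\delta$ until $L=\alpha_0^{-3}$. By Proposition 2.5(a), this changes the claimed bound by $O(n^{-1/2})=O(\zeta)$. If now $\lambda>\alpha_0^5$, then $\zeta$ is at least an absolute constant, and we output $(0,1/2)$. Otherwise $\alpha\le\alpha_0$, and we run Algorithm 1.

*Correctness.* Fix the input and condition on the pilot, which fixes the plan. For a side $S$ of $r$, let $N_S$ count the individuals of the main group in $S$. By independence and (1),
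$$\mathbb E\big[e^{s_SU_S}\big]=\prod_{i\text{ main}}\Big(1+t_S\big(F_S(a_i)+H_S(b_i)\big)\Big)\le e^{s_SN_S}.$$
By Markov's inequality, $N_S\ge U_S-L'/s_S$ except with probability $\delta/4$.

Now remove the conditioning, and let $I_i$ indicate that $i$ is in the pilot. Then
$$N_S=(1-\alpha)n\,q(S)+\sum_{i:(a_i,b_i)\in S}(\alpha-I_i).$$
Sort the individuals by $a_i-b_i$. Whatever $r$ is chosen, this sum runs over a prefix when $S=S_r^\le$ and over a suffix when $S=S_r^\ge$. For $z\ge0$ we have $\mathbb Ee^{z(\alpha-I_i)}\le e^{\alpha z^2/2}$. By Doob's maximal inequality, all prefix sums are at most $\sqrt{2\alpha nL'}$ except with probability $\delta/4$. The same holds for suffix sums.

Outside these four events, $q(S)\ge\hat q_S$ for both sides, so the output is correct.

*Width.* Let $\rho'_a$ and $\rho'_b$ put mass $1/((1-\alpha)n)$ on $a_i$ and $b_i$, respectively, for each $i$ in the main group. Let $d$ be the supremum, over half-lines and $\mathbb R$ itself, of the discrepancies
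$$|\rho_a-\eta_a|,\quad|\rho'_a-\eta_a|,\quad|\rho_b-\eta_b|,\quad|\rho'_b-\eta_b| .$$
In setting (a), each discrepancy is a prefix or suffix sum of independent centered variables with total variance $O(1/(\alpha n))$. Doob's $L^2$ inequality and (2) give $\mathbb E[d]=O(\zeta)$.

Setting (b) adds $O(n^{-1/2})$ to $\mathbb E[d]$. This is because an empirical distribution function deviates from the true one by more than $x$ in supremum norm with probability at most $2e^{-2nx^2}$ [Massart, 1990].

A monotone function with $|u|\le2$ can be written as $u=-2+\int_{-2}^2\mathbf 1\{u>z\}\,dz$. Hence the scores of any plan on $\rho$ and $\rho'$ are within $12d$ of its score on $(\eta_a,\eta_b)$. By Proposition 2.5(c) and Lemma 2.10(ii), some plan scores at least $1/2-\epsilon^*_\lambda-O(\zeta)$ on $(\eta_a,\eta_b)$. So the chosen plan satisfies
$$\min_S\big(\rho'_au_S+\rho'_bv_S-\lambda/s_S\big)\ge\tfrac12-\epsilon^*_\lambda-O(\zeta+d). \tag{8}$$

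Given the input and the pilot, $U_S/((1-\alpha)n)$ has mean $\rho'_au_S+\rho'_bv_S$ and variance $O(1/(\alpha n))=O(\zeta^2)$. Since $L'=(1+O(\alpha))L$ and $s_S\ge\zeta/2$,
$$\frac{L'/s_S+\sqrt{2\alpha nL'}}{(1-\alpha)n}=\frac{\lambda}{s_S}+O\Big(\frac{\alpha\lambda}{\zeta}+\zeta\Big)=\frac\lambda{s_S}+O(\zeta).$$
With (8), this shows that $\epsilon$ is at most $\epsilon^*_\lambda+O(\zeta+d)$ plus two absolute deviations, each of mean $O(\zeta)$. Take expectations. ∎

### 4.2 Approximating the Median in the Worst Case

Let $\mathcal Y=\{0,\dots,k-1\}$ and $\theta\in(0,\pi/2)$. As in Section 3.1, put $\omega=\theta/k$ and $\chi_j=\cos((j-k)\omega)$. For $x,y\in\mathcal Y$, define
$$X(x)=\frac{\chi_{2x}}{\chi_{2x+1}},\qquad Y(y)=\frac{\chi_{2y+2}}{\chi_{2y+1}} .$$
We multiply these weights over the responses. The product has small expectation when most effects are below a threshold, and its reciprocal has small expectation when most are at or above it. Tests of this form are standard for convex hypotheses; see Goldenshluger, Juditsky and Nemirovski [2015].

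**Algorithm 2: Cosine-Median** (parameters $\theta$ and $g\in(0,1/2]$)

1. Assign each individual to treatment or control by an independent fair coin.
2. Let $m^+$ be the number of $r\in\{1,\dots,k-1\}$ for which
$$T_r:=\prod_{i\text{ treated}}X\big((a_i-r+1)_+\big)\prod_{i\text{ control}}Y(b_i)\ \ge\ 1 .$$
3. Compute $m^-$ in the same way, with the two arms exchanged.
4. Return $m=m^+-m^-$ and $\epsilon=1/2-g$.

**Theorem 4.2 (Exact Sample Complexity).** *Algorithm 2 uses $O(n+k\log k)$ real operations. On every $k$-ary input it errs with probability at most*
$$4\exp\Big(-n\Big(\frac{\theta^2}{2k^2}-g\tan\theta\,\tan\frac\theta k\Big)\Big).$$
*Consequently, for fixed $\gamma\in(0,1)$, as $k\to\infty$ and $\delta\to0$,*
$$N(k,\gamma,\delta)=(2+o(1))\,\frac{k^2\log(1/\delta)}{\Phi(\gamma)} .$$

*Proof.* We have
$$\chi_{j\mp1}/\chi_j=\cos\omega\pm\sin\omega\,\tan((j-k)\omega).$$
So $X$ is increasing and $Y$ is decreasing. Moreover $X$, $Y$, $1/X$ and $1/Y$ are all at most $(1+\tan\omega\tan\theta)\cos\omega$. The same identity gives
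$$X(x)+Y(y)\le X(y)+Y(y)=2\cos\omega\qquad\text{if }x\le y,$$
$$\frac1{X(x)}+\frac1{Y(y)}\le\frac1{X(y+1)}+\frac1{Y(y)}=2\cos\omega\qquad\text{if }x>y .$$

Note that $(a_i-r+1)_+>b_i$ exactly when $a_i-b_i\ge r$. Put $p=(\cos\omega)^n(1+\tan\omega\tan\theta)^{gn}$. By independence of the assignments:

- if $q(S_r^\ge)<g$, then $\Pr[T_r\ge1]\le\mathbb E[T_r]\le p$;
- if $q(S_{r-1}^\le)<g$, then $\Pr[T_r<1]\le\mathbb E[1/T_r]\le p$.

Let $r_0$ be the least integer with $q(S^\le_{r_0})\ge g$, and let $r_1$ be the greatest integer with $q(S^\ge_{r_1})\ge g$. The output is correct if $r_0\le m\le r_1$.

Since $T_r$ is nonincreasing in $r$, the event $m^+>(r_1)_+$ requires $T_{(r_1)_++1}\ge1$. The event $m^+<(r_0)_+$ requires $r_0\ge1$ and $T_{r_0}<1$. Each event has probability at most $p$. The same argument applies with the arms exchanged. So, except with probability $4p$,
$$(r_0)_+\le m^+\le(r_1)_+\quad\text{and}\quad(-r_1)_+\le m^-\le(-r_0)_+ .$$
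Subtracting gives $r_0\le m\le r_1$. The stated error bound follows from $\cos\omega\le e^{-\omega^2/2}$ and $1+x\le e^x$.

Once the two response histograms are built, each $\log T_r$ takes $O(k)$ operations. Binary search then finds $m^+$ and $m^-$.

Finally, take $g=\gamma/(2k-1)$ and a $\theta$ that attains $\Phi(\gamma)$. The error bound becomes $4\exp(-n(\Phi(\gamma)+o(1))/(2k^2))$. This gives the upper bound on $N$, and Theorem 3.6 gives the lower bound. ∎

## 5 Conclusion

We determined the optimal width for approximating the median treatment effect to second order, for all real-valued marginals and against all adaptive designs. We also found the exact worst-case sample complexity for $k$-ary outcomes.

The second-order constant is identified only when $\delta\to0$. For fixed $\delta$, our theorems place the optimum between $(1-2\delta)\epsilon^*-O_\delta(n^{-1/2})$ and $\epsilon^*+O_\delta(n^{-1/2})$, with no dependence on $k$. We have not optimized the remainder $\zeta$ or the absolute constants, and it is open whether $\zeta$ can be replaced by $n^{-1/2}$.
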